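# HORIZON: NEAR-OPTIMAL TRANSFORMS FOR EXACT NEAREST-NEIGHBOR REFINEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact refinement in nearest-neighbor search reads a candidate's coordinates in a rotated basis and stops once a Cauchy–Schwarz bound shows that the candidate is too far. Current systems choose the rotation by energy compaction, with no guarantee that another rotation would not read far less. We present HORIZON, a randomized polynomial-time algorithm that finds a rotation within a constant factor of the best one **on every workload**. If the best rotation reads OPT coordinates per candidate, ours reads at most $4e\cdot\mathrm{OPT}+\tilde O(\sqrt{\mathrm{OPT}})$ in expectation. The result assumes nothing about the data or the queries and relaxes no pruning threshold. The algorithm also certifies a lower bound on the cost of every rotation. For the smallest subspace that prunes all prunable candidates, it attains an asymptotic factor of 2, which is optimal under the Unique Games Conjecture. We further show that finding the best rotation is APX-hard, that PCA can lose a factor $\Omega(d)$, and that every method that ignores the pruning thresholds can lose a factor $\Omega(\sqrt d)$.

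## 1 INTRODUCTION

A nearest-neighbor index first *filters* the database down to a set of candidates and then *refines* that set by computing distances. On high-dimensional embeddings, refinement takes most of the query time. PANORAMA (Schlomer et al., 2025) accelerates it without losing recall. It applies an orthogonal transform, reads coordinates in order, and abandons a candidate when a lower bound on its distance exceeds the current threshold.

The saving depends on the transform. PANORAMA learns one by gradient descent on an energy-compaction loss, and a later version of that work uses PCA. Its analysis estimates the cost of a given transform, assuming exponential energy decay and Gaussian distances. This leaves the design question open: *which transform reads the fewest coordinates, and can it be found efficiently?*

The objective is a sum of stopping times, and it is discontinuous on the orthogonal group. Pruning a single candidate is a nonconvex condition even after the usual semidefinite relaxation. Approximating tail energies is not enough either, since a small error in a bound can delay pruning by $\Omega(d)$ coordinates. We answer the question up to a constant factor, with the following contributions.

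- **A near-optimal transform.** HORIZON approximates the true refinement cost within a constant, asymptotically $4e<10.9$ (Theorem 2). To our knowledge, this is the first approximation guarantee for the problem.
- **A cost law without assumptions.** We compute a *difficulty score* for each comparison. The mean score determines the optimal cost up to constants (Theorem 1), so it also certifies when no transform can help much.
- **A tight factor for a single subspace.** We approximate the least dimension that prunes a workload within an asymptotic factor of 2. Improving this factor would improve the approximation of vertex cover (Theorems 3 and 5).
- **Limits of energy compaction.** PCA and learned energy losses can be polynomially worse than optimal, even when queries are distributed like the data (Theorem 6).

## 2 RELATED WORK

**Exact refinement** goes back to partial-distance search (Bei & Gray, 1985). STEPWISE (Kashyap & Karras, 2011) and PANORAMA strengthen it with information about the unread coordinates. Bounds of the same form arise from pivots (Connor et al., 2017; Thordsen & Schubert, 2022). Probabilistic methods such as ADSampling (Gao & Long, 2023) allow false dismissals, which we do not.

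**Data-driven index design** seeks to compete with the best index in a class. Khanna et al. (2026) learn partition trees with $o(nd)$ query time, assuming Gaussian-like marginals and the existence of a perfect tree. We study a different class, for which neither kind of assumption is needed.

**Subspace fitting** supplies our relaxation, which is standard for radii of point sets (Varadarajan et al., 2007) and for fair PCA (Tantipongpipat et al., 2019). Bhaskara & Kumar (2018) allow outliers, at the price of a larger error and a logarithmic factor in dimension. These works fit one subspace to prescribed vectors. We need a chain of subspaces, and each comparison offers a continuum of vectors to fit.

**Min-sum ordering** is the discrete counterpart of our problem (Feige et al., 2004). The closest case orders vectors to minimize the sum of prefix ranks, and has a 2-approximation (Farhadi et al., 2021). It corresponds to partial-distance pruning with vanishing margins, and its analysis relies on the submodularity of rank.

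**Borrowed techniques.** Our charging scheme is modeled on primal-dual scheduling (Mastrolilli et al., 2010). Randomly shifted geometric budgets are a standard device for latency problems (Goemans & Kleinberg, 1998). Our $2\times2$ updates are inspired by the rescalings of Tyler (1987) and Forster (2002). The rounding is a Gaussian range finder (Halko et al., 2011), which we analyze with the theorem of Gordon (1988).

## 3 REFINEMENT COST

A *comparison* is a triple $(q,x,\tau)$ consisting of a query $q\in\mathbb R^d$, a candidate $x\in\mathbb R^d$, and a threshold $\tau$ on squared distance. We assume $d\ge2$. A *workload* is a list of $n$ comparisons. For a subspace $V$ with orthogonal projector $P$, PANORAMA's bound is

$$\mathsf{LB}_V(q,x)=\|P(q-x)\|^2+\big(\|(I-P)q\|-\|(I-P)x\|\big)^2\le\|q-x\|^2. \tag{1}$$

We say that $V$ *prunes* comparison $i$ if $\mathsf{LB}_V(q_i,x_i)>\tau_i$. Some subspace does so exactly when the margin $\Delta_i=\|q_i-x_i\|^2-\tau_i$ is positive. We then call $i$ *prunable*.

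For an orthogonal matrix $T$, let $V_m$ be the span of its first $m$ rows. Let $\rho_T(i)$ be the least $m\ge1$ such that $V_m$ prunes $i$, or $d$ if there is none.

**Problem 1** (Optimal transform). *Find an orthogonal $T$ minimizing $\mathrm{Cost}(T)=\frac1n\sum_i\rho_T(i)$. We write $\mathrm{OPT}$ for the minimum.*

**Problem 2** (Optimal subspace). *Given $m$, find an $m$-dimensional subspace that leaves the fewest prunable comparisons unpruned. We write $u(m)$ for that number.*

Problem 1 captures more than rotations. Consider any verifier that knows $q$ and $\tau$ and reads a fixed sequence of features $\alpha_j\|x\|^2+\langle v_j,x\rangle$. These include arbitrary linear sketches and distances to arbitrary pivots. Call the verifier *exact* if it dismisses $x$ only when every point consistent with its readings has squared distance above $\tau$ from $q$.

**Proposition 1.** *For every exact verifier there is an orthogonal $T$ such that $\rho_T(i)\le m$ whenever the verifier dismisses comparison $i$ after $m\ge1$ readings.*

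*Proof.* Choose $T$ with $v_1,\dots,v_m\in V_m$ for all $m<d$. The claim is trivial for $m\ge d$. For $m<d$, rotate the component of $x$ in $V_m^\perp$ to point along that of $q$. The resulting point has the same first $m$ features as $x$, and its squared distance from $q$ is $\mathsf{LB}_{V_m}(q,x)$. ∎

## 4 THEORETICAL GUARANTEES

This section states the guarantees of HORIZON. Section 5 describes the algorithm, and Appendices A and B contain the proofs.

**Notation.** We write $t_+=\max(t,0)$ and apply scalar functions to symmetric matrices through their eigenvalues. Let $\Lambda\ge1$ bound $\|q_i\|/\sqrt{\Delta_i}$ and $\|x_i\|/\sqrt{\Delta_i}$ over all prunable $i$. *Polynomial time* means $\mathrm{poly}(n,d,\log\Lambda)$ real operations, including eigendecompositions and random draws. For rational inputs, $\log\Lambda$ is at most linear in the input length. All hidden constants are absolute.

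**Theorem 1** (Difficulty scores). *In polynomial time, HORIZON computes deterministic scores $\kappa_i\in[1,d]$ and a random orthogonal matrix $T$ such that:*

*(a) For every $1\le m\le d$,*
$$u(m)\ \ge\sum_{i\text{ prunable}}\Big(1-\frac{2m}{\kappa_i}\Big)_+-\frac1{2d}.$$

*(b) For every comparison $i$,*
$$\mathbb E\,\rho_T(i)\le e\,\kappa_i+O\big(\sqrt{\kappa_i\ln(e\kappa_i)}\big).$$

Part (a) limits every subspace, and part (b) bounds the cost of a single transform. Together they give our main result.

**Theorem 2** (Near-optimal transform). *On every workload, the mean score $\bar\kappa$ satisfies $\bar\kappa/4\le\mathrm{OPT}$, and*
$$\mathbb E\,\mathrm{Cost}(T)\le4e\cdot\mathrm{OPT}+O\big(\sqrt{\mathrm{OPT}\,\ln(e\,\mathrm{OPT})}\big).$$
*In particular, $\mathbb E\,\mathrm{Cost}(T)=O(\mathrm{OPT})$ and $\mathrm{OPT}=\Theta(\bar\kappa)$.*

Thus the best possible speedup in coordinate reads is $\Theta(d/\bar\kappa)$. By Proposition 1, this also holds over all exact verifiers of Section 3, when an undismissed candidate is charged $d$.

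**Theorem 3** (Single subspace). *Given an integer $m'\ge2$, one can find in expected polynomial time a subspace of dimension at most*
$$2m'+O\big(\sqrt{m'\ln(2n)}+\ln(2n)\big)$$
*that leaves at most $\frac{m'}{m'-m}\,u(m)$ prunable comparisons unpruned, for every $1\le m\le\min(m'-1,d)$.*

If some $m$-dimensional subspace prunes all prunable comparisons, then taking $m'=m+1$ prunes them all too. The dimension used is $(2+o(1))m$ when $m/\ln(2n)\to\infty$.

The guarantees carry over from a sample to future comparisons. The queries need not resemble the database.

**Theorem 4** (Arbitrary query distributions). *Let $\mathcal D$ be any distribution over comparisons, let $\mathrm{Cost}_{\mathcal D}(T)=\mathbb E_{\mathcal D}\,\rho_T$, and let $\eta,\delta\in(0,\frac12)$. For a workload of $O\big(\eta^{-2}d\,(d^2\log d+\log\frac1\delta)\big)$ independent samples, with probability at least $1-\delta$,*
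$$|\mathrm{Cost}(T)-\mathrm{Cost}_{\mathcal D}(T)|\le\eta\,\mathrm{Cost}_{\mathcal D}(T)\quad\text{for all orthogonal }T.$$
*On this event, the cost bound of Theorem 2 holds for $\mathrm{Cost}_{\mathcal D}$ with leading constant $4e\frac{1+\eta}{1-\eta}$.*

## 5 LEARNING THE TRANSFORM

### 5.1 PRUNING AS A MATRIX INEQUALITY

For each prunable $i$, define the $d\times2$ matrix $Z_i=[\,q_i\ \ x_i\,]/\sqrt{\Delta_i}$. For $0\preceq X\preceq I$, put

$$G_i(X)=Z_i^\top(I-X)Z_i,\qquad E=\begin{pmatrix}0&-1/2\\-1/2&0\end{pmatrix}.$$

We say that $X$ *covers* $i$ if $G_i(X)\not\succeq E$. Lemma 1 shows that a subspace prunes $i$ exactly when its projector covers $i$. We regard $X$ as a fractional subspace of dimension $\operatorname{tr}X$.

Covering asks for *some* witness $c\in\mathbb R^2$ with $c^\top G_i(X)c<c^\top Ec$. The right witness depends on the rest of the workload, just as the right endpoint of an edge does in vertex cover. HORIZON therefore keeps a positive definite $2\times2$ matrix $K_i$ that expresses its current preference among witnesses.

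We use the parameters

$$\gamma=\frac1{4d},\quad\zeta=\frac{\gamma}{9\Lambda^2},\quad h=\frac{\zeta}{12\Lambda^2},\quad\ell=4\ln\frac2h,\quad\varepsilon=\frac1{64dn^2},\quad\Theta=4dn\Big(2+\frac\ell\varepsilon\Big),$$

and the matrices

$$\tilde E=(1+\gamma)E+\zeta I,\qquad F_i=K_i^{1/2}\big(K_i^{-1/2}\tilde EK_i^{-1/2}\big)_+K_i^{1/2}.$$

Note that $F_i\succeq\tilde E$ and $F_i\succeq0$. Since $\tilde E$ has exactly one positive eigenvalue, $\theta_i=\operatorname{tr}(K_i^{-1}F_i)$ is positive and equals the top eigenvalue of $K_i^{-1/2}\tilde EK_i^{-1/2}$.

For a set $S$ of active comparisons, we solve the semidefinite program

$$\min\ \operatorname{tr}X\quad\text{subject to}\quad0\preceq X\preceq I,\qquad\operatorname{tr}\big(K_i^{-1}G_i(X)\big)\le\theta_i\quad(i\in S).\tag{2}$$

### 5.2 SHARING THE COST

Given multipliers $\omega_i\ge0$, define

$$M=\sum_{i\in S}\omega_iZ_iK_i^{-1}Z_i^\top,\qquad B=\max(M,1)^{-1/2},\qquad D_i=\omega_i\big(Z_i^\top B^2Z_i-F_i\big).$$

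Then $B\preceq I$ and $BMB=\min(M,1)\preceq I$. The Lagrangian of (2) is $\operatorname{tr}X+\operatorname{tr}M(I-X)-\sum_i\omega_i\theta_i$. Its minimum over $0\preceq X\preceq I$ is

$$\Phi(\omega)=\operatorname{tr}\min(M,1)-\sum_{i\in S}\omega_i\theta_i=\sum_{i\in S}\operatorname{tr}(K_i^{-1}D_i).\tag{3}$$

We call $s_i=\big(\operatorname{tr}K_i^{-1}D_i\big)_+$ the *share* of comparison $i$, and write $g=\sum_{i\in S}s_i$. Thus $\Phi(\omega)\le g\le\operatorname{tr}BMB\le d$.

In each round, a comparison pays its share and moves away from witnesses that proved expensive. It retires once it has paid $\Theta$. Its score is the cost of the cheapest round in which it took part.

**Algorithm 1** HORIZON

1. Let $S$ be the set of prunable comparisons. Set $K_i=I$, $L_i=0$ and $\kappa_i=d$ for all $i$.
2. **While** $S\ne\emptyset$:
   - Find $X_0$ feasible for (2) and $\omega\ge0$ with $\operatorname{tr}X_0\le\Phi(\omega)+\frac12$.
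   - Record $g$ and $X=I-(I-X_0)/(1+2\gamma)$.
   - Set $\kappa_i\leftarrow\min(\kappa_i,\max(g,1))$ for all $i\in S$. If $g\le1$, leave the loop.
   - For each $i\in S$ with $s_i>0$, set $K_i\leftarrow K_i+\varepsilon D_i$ and $L_i\leftarrow L_i+s_i$.
   - Remove from $S$ every $i$ with $L_i\ge\Theta$.
3. For $\beta\ge1$, let $X(\beta)$ be the first recorded matrix with $g\le\beta$, or $0$ if there is none.
4. Draw $\xi$ uniformly from $[0,1)$ and set $\beta_j=e^{j+\xi}$ for $j\ge0$. Let $J$ be the first index with $\beta_J\ge d$.
5. For each $j<J$, independently round $X(\beta_j)$ to a subspace $W_j$ by Lemma 6, with $t=\sqrt{2j+4}$. Set $W_J=\mathbb R^d$.
6. **Return** the scores and the matrix $T$ whose rows result from Gram–Schmidt on bases of $W_0,\dots,W_J$, in that order.

The perturbation $\tilde E$ is internal to the algorithm. The returned transform is evaluated against the original thresholds.

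## 6 INTEGRATION WITH INDEXES

**Running thresholds.** In $k$NN refinement, $\tau$ is the $k$-th smallest squared distance among earlier candidates or batches. Exact pruning never changes this value. Hence, for a fixed candidate order, the workload does not depend on $T$ and can be logged once. This covers PANORAMA's point-centric and Batch-noUB modes on fixed candidate lists. It does not cover variants in which $T$ changes the thresholds, the graph traversal or the quantized vectors.

**Levels.** If bounds are tested only after every $b$ coordinates, the cost of any transform rises by less than $b$. Every transform then costs at least $\min(b,d)$, so the approximation factor stays constant.

**Partial distances.** Some systems prune using only the first term of (1). For this rule, the leading constants in Theorems 2 and 3 improve to $2e$ and $1$ (end of Appendix A).

## 7 LOWER BOUNDS

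### 7.1 HARDNESS

**Theorem 5** (Hardness). *There is a constant $c_0>1$ such that approximating Problem 1 within $c_0$ is NP-hard. Under the Unique Games Conjecture, it is NP-hard to approximate the least $m$ with $u(m)=0$ within any constant factor below 2.*

Some constant loss in Theorem 2 is therefore necessary, and the leading constant of Theorem 3 is conditionally optimal.

### 7.2 ENERGY COMPACTION

**Theorem 6** (Limits of energy compaction). *The following hold on workloads of unit vectors.*

*(a) For even $d$, there is a workload with identically distributed queries and candidates on which PCA costs at least $\frac d{36}\,\mathrm{OPT}$.*

*(b) Let $d\ge4$ be a perfect square. Take any rule, possibly randomized, that chooses $T$ from the pairs $(q_i,x_i)$ without seeing the thresholds. There is a workload with identically distributed queries and candidates on which its expected cost is at least $\frac{\sqrt d}8\,\mathrm{OPT}$.*

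Part (b) applies to every energy-compaction loss, even one minimized exactly. Both theorems are proved in Appendix C.

## 8 CONCLUSION

The best transform for exact refinement can be approximated within a constant factor on every workload, together with a certificate of near-optimality. Doing so requires the pruning thresholds, which energy compaction ignores.

Our results count coordinates read in an order that is fixed across queries. The training time is a large polynomial, and we report no experiments. Faster training, the best constant for Problem 1, and query-dependent reading orders remain open.

## APPENDIX LAYOUT

1. **Analysis** (Appendix A): proofs of Theorems 1–3.
2. **Generalization** (Appendix B): proof of Theorem 4.
3. **Lower bounds** (Appendix C): proofs of Theorems 5 and 6.

## A ANALYSIS OF HORIZON

The analysis has six steps. Steps 1 and 2 show that each round produces a fractional cover. Steps 3 and 4 turn the shares into a lower bound against every subspace. Steps 5 and 6 round the covers and combine them.

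An unprunable comparison has $\rho_T(i)=\kappa_i=d$ for every $T$, so Theorem 1(b) holds for it trivially. In Steps 1–6, $i$ ranges over prunable comparisons.

### STEP 1: THE PRUNING CONDITION

**Lemma 1.** *A subspace $V$ with projector $P$ prunes $i$ if and only if $G_i(P)\not\succeq E$. Equivalently, $\operatorname{dist}(Z_ic,V)^2<c^\top Ec$ for some $c\in\mathbb R^2$. In particular, enlarging $V$ preserves pruning.*

*Proof.* Write $G_i(P)=\begin{pmatrix}a^2&p\\p&b^2\end{pmatrix}$ with $a,b\ge0$. Expanding (1) gives $\|q_i-x_i\|^2-\mathsf{LB}_V=2\Delta_i(ab-p)$. So $V$ prunes $i$ exactly when $p+\frac12>ab$. Also, $G_i(P)\succeq E$ exactly when $|p+\frac12|\le ab$. Since $p\ge-ab$, these two conditions are complementary. Finally, $c^\top G_i(P)c=\operatorname{dist}(Z_ic,V)^2$. ∎

**Lemma 2** (Perturbation). *Let $G\succeq0$ be a $2\times2$ matrix with $\operatorname{tr}G\le2\Lambda^2$.*

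*(a) If $G\succeq(1+2\gamma)E$, then $G\succ\tilde E$.*

*(b) If $G\not\succeq E$, there is a unit vector $c_0$ such that $c^\top Gc\le c^\top\tilde Ec$ whenever $\|c-c_0\|\le h$.*

*Proof.* (a) With the entries of $G$ named as above, $ab\ge p+\frac{1+2\gamma}2$. Hence
$$\det\big(G-(1+\gamma)E\big)=\Big(ab-p-\tfrac{1+\gamma}2\Big)\Big(ab+p+\tfrac{1+\gamma}2\Big)\ge\frac\gamma4.$$
The trace of this matrix lies in $[0,2\Lambda^2]$, so its least eigenvalue is at least $\gamma/(8\Lambda^2)>\zeta$.

(b) Take a unit vector $c_0$ with $c_0^\top Ec_0>c_0^\top Gc_0\ge0$. Then $c_0^\top(\tilde E-G)c_0\ge\zeta$. Since $\|\tilde E-G\|\le4\Lambda^2$, moving $c_0$ by at most $h$ changes this value by at most $12\Lambda^2h=\zeta$. ∎

Every matrix $G_i(X)$ satisfies the hypotheses on $G$.

### STEP 2: ONE ROUND

**Lemma 3.** *In each round, the recorded matrix $X$ covers every $i\in S$ and satisfies $0\preceq X\preceq I$ and $\operatorname{tr}X\le g+1$. Also $s_i\le2$. An update keeps $K_i$ positive definite and raises $\ln\det K_i$ by at least $\varepsilon s_i-8\varepsilon^2$.*

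*Proof.* Suppose $X$ does not cover $i$. Then $G_i(X_0)=(1+2\gamma)G_i(X)\succeq(1+2\gamma)E$, so $G_i(X_0)\succ\tilde E$ by Lemma 2(a). The positive semidefinite matrix $K_i^{-1/2}G_i(X_0)K_i^{-1/2}$ then has an eigenvalue above $\theta_i$, contradicting (2).

Next, $X_0\preceq X\preceq I$ and $\operatorname{tr}X\le\operatorname{tr}X_0+2\gamma d\le g+1$.

Now let $s_i>0$, and write $K_i^{-1/2}D_iK_i^{-1/2}=A-A'$, where
$$A=\omega_iK_i^{-1/2}Z_i^\top B^2Z_iK_i^{-1/2},\qquad A'=\omega_iK_i^{-1/2}F_iK_i^{-1/2}.$$
Both matrices are positive semidefinite. The nonzero eigenvalues of $A$ are those of $\omega_iBZ_iK_i^{-1}Z_i^\top B\preceq BMB\preceq I$, so $A\preceq I$. Hence $s_i\le2$ and $\operatorname{tr}A'<\operatorname{tr}A\le2$.

The two eigenvalues of $A-A'$ therefore lie in $[-2,1]$, and they sum to $s_i$. The remaining claims follow from $\varepsilon\le\frac14$ and the inequality $\ln(1+z)\ge z-z^2$ for $z\ge-\frac12$. ∎

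**Running time.** We always have $L_i\le\Theta+2$. Each round that reaches the update adds $g>1$ to $\sum_iL_i$. So there are at most $n(\Theta+2)\le2n\Theta$ such rounds.

An update places the new $K_i$ between $(1-2\varepsilon)K_i$ and $(1+\varepsilon)K_i$. Hence the eigenvalues of $K_i$, and therefore $\theta_i$, have polynomially bounded logarithms. The feasible set of (2) then contains a ball of radius $2^{-\mathrm{poly}}$ near $X=I$, so strong duality holds. The concave function $\Phi$ is $2^{\mathrm{poly}}$-Lipschitz and is maximized in the box $0\le\omega_i\le d/\theta_i$. The ellipsoid method (Grötschel et al., 1988) solves both problems to additive error $\frac14$ in polynomial time, as Algorithm 1 requires.

**Covers at every budget.** The active set only shrinks. If $\kappa_i\le\beta$, then $i$ is active in some round with $g\le\beta$, and hence in the first such round. By Lemma 3, for every $\beta\ge1$,

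$$\operatorname{tr}X(\beta)\le\beta+1,\qquad X(\beta)\text{ covers every }i\text{ with }\kappa_i\le\beta.\tag{4}$$

### STEP 3: CHARGING A COMPETING SUBSPACE

Fix any subspace $V$ of dimension $m\ge1$. In a given round, let $\Pi$ be the orthogonal projector onto $BV$. Define
$$y_i=\omega_i\big\|\Pi BZ_iK_i^{-1/2}\big\|_F^2\quad(i\in S),$$
and set $y_i=0$ for inactive $i$. Then

$$\sum_iy_i=\operatorname{tr}(\Pi BMB)\le m.\tag{5}$$

The next lemma is the core of the proof. Over many rounds, these charges account for about half of the shares of every comparison that $V$ prunes.

**Lemma 4.** *Suppose $V$ prunes $i$. After $R$ completed rounds, let $Y_i$ be the sum of $y_i$ over those rounds. Then*
$$L_i\le2Y_i+\ell/\varepsilon+8\varepsilon R.$$

*Proof.* By Lemmas 1 and 2(b), there is a unit vector $c_0$ such that $\operatorname{dist}(Z_ic,V)^2\le c^\top\tilde Ec$ whenever $\|c-c_0\|\le h$. Fix such a $c$ and a round that updates $K_i$. Since $B$ is a contraction,
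$$\|BZ_ic\|^2-\|\Pi BZ_ic\|^2=\operatorname{dist}(BZ_ic,BV)^2\le c^\top\tilde Ec\le c^\top F_ic.$$
Therefore
$$c^\top D_ic\le\omega_i\|\Pi BZ_ic\|^2\le y_i\,c^\top K_ic.$$
The update thus multiplies $c^\top K_ic$ by at most $1+\varepsilon y_i$. After $R$ rounds, $c^\top K_ic\le e^{\varepsilon Y_i}\|c\|^2$.

Apply this to $c=c_0\pm hv$ for a unit vector $v$, and average the two inequalities:
$$c_0^\top K_ic_0+h^2v^\top K_iv\le(1+h^2)\,e^{\varepsilon Y_i}.$$
Both eigenvalues of $K_i$ are therefore at most $2h^{-2}e^{\varepsilon Y_i}$, and so $\ln\det K_i\le2\varepsilon Y_i+\ell$. Lemma 3 gives $\ln\det K_i\ge\varepsilon L_i-8\varepsilon^2R$. Combining the two bounds proves the claim. ∎

### STEP 4: THE LOWER BOUND

**Lemma 5** (Theorem 1(a)). *If $V$ leaves $u$ prunable comparisons unpruned, then $\sum_i(1-2m/\kappa_i)_+\le u+\frac1{2d}$.*

*Proof.* Write $g_r$ and $s_{i,r}$ for the values in round $r$, with $s_{i,r}=0$ for inactive $i$. Let rounds $1,\dots,R$ form the longest initial run in which $g_r>2m$. All of them reach the update, so $R\le2n\Theta$.

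After these rounds, $\sum_iL_i=\sum_{r\le R}g_r$. Bound $L_i$ by Lemma 4 when $V$ prunes $i$, and by $\Theta+2$ otherwise. Using (5),
$$\sum_{r\le R}g_r\le u\Theta+2n+2mR+n\ell/\varepsilon+16\varepsilon n^2\Theta.$$
By the choice of $\varepsilon$ and $\Theta$, this gives

$$\sum_{r\le R}(g_r-2m)\le\Theta\Big(u+\frac1{2d}\Big).\tag{6}$$

The left side equals $\sum_i\sum_{r\le R}s_{i,r}(1-2m/g_r)$, in which every term is nonnegative.

Suppose $\kappa_i>2m$. The rounds in which $i$ is active form an initial run, and each has $g_r\ge\kappa_i$. So they all lie among the first $R$ rounds, and $i$ retires having paid at least $\Theta$. Its terms therefore sum to at least $\Theta(1-2m/\kappa_i)$. Substituting in (6) proves the lemma. ∎

### STEP 5: ROUNDING WITHOUT LOSS

We use Gordon's escape theorem (Gordon, 1988; Foucart & Rauhut, 2013, Theorem 9.21). Let $H$ be a subset of the unit sphere, with width $w(H)=\mathbb E\sup_{z\in H}\langle\mathbf g,z\rangle$ for a standard Gaussian vector $\mathbf g$. Let $\Omega$ be a $b\times d$ standard Gaussian matrix. If $t>0$ and $\sqrt{b-1}\ge w(H)+t$, then $\ker\Omega$ meets $H$ with probability at most $e^{-t^2/2}$.

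**Lemma 6.** *Let $0\preceq X\preceq I$, $t>0$ and $b=\lceil(\sqrt{\operatorname{tr}X}+1+t)^2\rceil+1$. Draw $\Omega$ as above and set*
$$W=\Big((I-X)^{1/2}\ker\big(\Omega X^{1/2}\big)\Big)^\perp.$$
*Then $\dim W\le b$ almost surely, and for every fixed $a\in\mathbb R^d$,*
$$\Pr\big[\operatorname{dist}(a,W)^2>a^\top(I-X)a\big]\le e^{-t^2/2}.$$
*In particular, if $X$ covers $i$, then $W$ prunes $i$ with probability at least $1-e^{-t^2/2}$.*

*Proof.* The space $\ker(I-X)$ has dimension at most $\operatorname{tr}X\le b$, and $X^{1/2}$ is the identity on it. So it almost surely meets $\ker(\Omega X^{1/2})$ only at zero. Hence $\dim W^\perp\ge d-b$.

Put $f=(I-X)^{1/2}a$. If $f=0$, then $a\in W$ and there is nothing to prove. Otherwise rescale $a$ so that $\|f\|=1$. Suppose $\operatorname{dist}(a,W)>1$. Then some $v\in\ker(\Omega X^{1/2})$ satisfies
$$\langle f,v\rangle^2=\langle a,(I-X)^{1/2}v\rangle^2>\|(I-X)^{1/2}v\|^2=\|v\|^2-\|X^{1/2}v\|^2.$$
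So $v'=v-\langle f,v\rangle f$ has $\|v'\|<\|X^{1/2}v\|$. Rescale $v$ so that $z=X^{1/2}v$ is a unit vector. Then $z$ lies in $\ker\Omega$ and in the fixed set
$$H=\big\{z:\|z\|=1,\ z\in U+X^{1/2}v'\text{ for some }\|v'\|\le1\big\},\qquad U=\operatorname{span}(X^{1/2}f).$$

Let $P_U$ be the projector onto $U$. Every $z\in H$ satisfies
$$\langle\mathbf g,z\rangle\le\|P_U\mathbf g\|+\|X^{1/2}(I-P_U)\mathbf g\|.$$
As $\dim U\le1$, we get $w(H)\le1+\sqrt{\operatorname{tr}X}$, and Gordon's theorem gives the probability bound.

For the last claim, take $c$ with $c^\top G_i(X)c<c^\top Ec$. Apply the bound to $a=Z_ic$ and use Lemma 1. ∎

### STEP 6: COMBINING THE BUDGETS

*Proof of Theorem 1(b).* By (4), Lemma 6 and $j+1\le\beta_j$, we have
$$\dim W_j\le b_j:=\beta_j+C\sqrt{(j+1)\beta_j}$$
for an absolute constant $C$. This also holds for $j=J$, since $d\le\beta_J$.

Fix $i$, and let $j_0\le J$ be the first index with $\beta_{j_0}\ge\kappa_i$. Condition on $\xi$. For $j_0\le j\le J$, the subspaces $W_j$ fail to prune $i$ independently, each with probability at most $e^{-(j+2)}$. The last one never fails. If $W_j$ prunes $i$, then $\rho_T(i)\le b_0+\dots+b_j$. Hence
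$$\mathbb E[\rho_T(i)\mid\xi]\le\sum_{j\le j_0}b_j+\sum_{j>j_0}b_j\,e^{-(j+1)}e^{-2(j-1-j_0)}.$$

The second sum is $O(1)$, because $b_j=O(e^j)$. Since $\beta_{j_0}<e\kappa_i$, the first sum is at most
$$\frac e{e-1}\,\beta_{j_0}+O\big(\sqrt{\kappa_i\ln(e\kappa_i)}\big).$$
Finally, $\ln(\beta_{j_0}/\kappa_i)$ is uniform on $[0,1)$, so $\mathbb E\beta_{j_0}=(e-1)\kappa_i$. ∎

### FINAL GUARANTEES

*Proof of Theorem 2.* Suppose there are $n'\ge1$ prunable comparisons, since otherwise the claim is trivial. The function $m\mapsto(1-2m/\kappa)_+$ is convex, so the trapezoid rule gives $\sum_{m\ge0}(1-2m/\kappa)_+\ge\kappa/4+1/2$. By Theorem 1(a), an optimal transform $T^*$ satisfies
$$\sum_{i\text{ prunable}}\rho_{T^*}(i)\ \ge\ n'+\sum_{m=1}^{d-1}u(m)\ \ge\sum_{i\text{ prunable}}\Big(\frac{\kappa_i}4+\frac12\Big)-\frac12\ \ge\sum_{i\text{ prunable}}\frac{\kappa_i}4.$$
Adding the unprunable comparisons gives $\bar\kappa\le4\,\mathrm{OPT}$. Now average Theorem 1(b) over $i$. The function $\sqrt{\kappa\ln(e\kappa)}$ is concave and increasing on $[1,\infty)$, so Jensen's inequality completes the proof. ∎

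*Proof of Theorem 3.* If $2m'\ge d$, return $\mathbb R^d$. Otherwise round $X(2m')$ by Lemma 6 with $t=\sqrt{2\ln(2n)}$. By (4) and a union bound, with probability at least $\frac12$ the result prunes every prunable $i$ with $\kappa_i\le2m'$. Repeat until it does.

Let $N$ count the prunable comparisons with $\kappa_i>2m'$. Theorem 1(a) gives $N(m'-m)\le m'u(m)+\frac14$. Both $N(m'-m)$ and $m'u(m)$ are integers, so the term $\frac14$ can be dropped. ∎

**Partial distances.** For the rule $\|P(q_i-x_i)\|^2>\tau_i$, take $Z_i=(q_i-x_i)/\sqrt{\Delta_i}$ and $E=1$, so that $K_i$ is a scalar. Lemmas 1 and 2 are then immediate, and Lemma 3 is unchanged. In Lemma 4 the determinant has only one eigenvalue, so $2Y_i$ becomes $Y_i$. Consequently $2m$ becomes $m$ in Lemma 5. The two proofs above then give $\bar\kappa\le2\,\mathrm{OPT}$ and the leading constants $2e$ and $1$.

## B GENERALIZATION

*Proof of Theorem 4.* Let $Q$ be the projector onto $V^\perp$, and put $w=2q^\top Qx+\|q-x\|^2-\tau$. By (1), $V$ prunes $(q,x,\tau)$ exactly when
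$$w>0\quad\text{and}\quad w^2>4(q^\top Qq)(x^\top Qx).$$
A class defined by a Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$ in $p$ real parameters has VC dimension $O(p)$ (Goldberg & Jerrum, 1995). So the sets of comparisons left unpruned by a subspace form a class of VC dimension $O(d^2)$.

For a class of VC dimension $v$, take $O\big(\eta^{-2}d\,(v\log d+\log\frac1\delta)\big)$ samples. With probability at least $1-\delta$, every set $A$ in the class has empirical frequency within $\eta\max(\mathcal D(A),1/d)$ of $\mathcal D(A)$ (Li et al., 2001; Har-Peled & Sharir, 2011).

Apply this to each term of $\mathrm{Cost}_{\mathcal D}(T)=1+\sum_{m=1}^{d-1}\Pr_{\mathcal D}[\rho_T>m]$. The total error is at most
$$\eta\sum_{m=1}^{d-1}\Big(\Pr_{\mathcal D}[\rho_T>m]+\frac1d\Big)\le\eta\,\mathrm{Cost}_{\mathcal D}(T).$$
The last claim follows by applying this bound to the algorithm's output and to an optimal transform for $\mathcal D$. ∎

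## C LOWER BOUNDS

### C.1 PROOF OF THEOREM 5

Take a graph on vertices $1,\dots,d$, and put $\nu=2^{-d}$. For each edge $\{a,b\}$, create the comparison $(e_a,e_b,2-\nu^2)$. Under a permutation matrix, it is pruned exactly when the first of its endpoints is read.

Conversely, we show that any orthogonal $T$ yields a vertex ordering that does at least as well on every edge. For $m=1,\dots,d$, choose a nonzero $v_m\in V_m$ that vanishes at the coordinates $j_1,\dots,j_{m-1}$. Let $j_m$ be a coordinate of largest magnitude, and scale $v_m$ so that this coordinate equals 1. Then $v_1,\dots,v_m$ is a basis of $V_m$.

Suppose $V_m$ prunes $\{a,b\}$ but $a,b\notin\{j_1,\dots,j_m\}$. By Lemma 1, there are $z=c_1e_a+c_2e_b$ with $\|z\|_\infty=1$ and $w=\sum_{l\le m}\alpha_lv_l$ with $\|z-w\|<\nu$. Since $z$ vanishes at each $j_l$,
$$|\alpha_l|\le\nu+\sum_{l'<l}|\alpha_{l'}|.$$
So $\|w\|_\infty\le\sum_l|\alpha_l|\le(2^m-1)\nu$. This gives $\|z\|_\infty<2^m\nu\le1$, a contradiction.

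On these workloads, Problem 1 is therefore equivalent to min-sum vertex cover, which is NP-hard to approximate within some constant above 1 (Feige et al., 2004). Likewise, the least $m$ with $u(m)=0$ is the vertex cover number. Under the Unique Games Conjecture, that number is NP-hard to approximate within any constant below 2 (Khot & Regev, 2008). ∎

### C.2 PROOF OF THEOREM 6

(a) Let the database hold $2d-j$ copies of each of $\pm e_j$, for a total of $3d^2-d$ points. Let the workload consist of all ordered pairs of points, with $\tau=0$. This is the final 1NN threshold for a query drawn from the database.

At most a $1/d$ fraction of the pairs have $q=x$. A generic first row prunes all other pairs, so $\mathrm{OPT}\le2$.

The covariance is diagonal with strictly decreasing entries, so PCA reads the coordinates in their original order. At least a third of the points lie on axes $j>d/2$. For two such points, the bound (1) is zero throughout the first $d/2$ coordinates. PCA therefore costs at least $\frac19\cdot\frac d2$.

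(b) Let $d=s^2$, and choose a uniformly random set $A$ of $s$ coordinates. For each $j$, use the comparisons $(e_j,-e_j,\tau_j)$ and $(-e_j,e_j,\tau_j)$, where $\tau_j=2$ for $j\in A$ and $\tau_j=1/d$ otherwise. Both have $\mathsf{LB}_V=4\|Pe_j\|^2$.

Take the normalized all-ones vector as the first row. It prunes every $j\notin A$, and $s$ further rows prune the rest. Hence $\mathrm{OPT}\le\big((d-s)+s(s+1)\big)/d=2$.

For any $T$, the projector $P$ onto $V_m$ has $\|Pe_j\|^2>\frac12$ for at most $2m$ indices $j$. At threshold 2, the stopping times of the $d$ indices therefore sum to at least $\sum_{m\ge0}(d-2m)_+\ge d^2/4$. The rule's choice of $T$ is independent of $A$, so its expected cost is at least $\frac1d\cdot\frac sd\cdot\frac{d^2}4=\frac s4$. Some fixed $A$ attains this bound. ∎
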